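# Markov Jump Random C.D.F.'s: Exact Posterior Distributions and Their Large Sample Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider strong Markov random c.d.f.'s whose drift and jump compensator have densities with respect to a deterministic measure on the time axis. We prove that this class is closed in the Bayesian sense for samples of any size, with ties and right censoring, and we compute the posterior characteristics. This extends the main theorem of (Balan, 2007) and removes its boundedness and continuity assumptions. We then specialize to driftless priors whose jump density behaves like a power at zero and satisfies continuity and growth conditions. For a true c.d.f. which is continuous and strictly increasing on a bounded observation interval, we prove a large deviation principle for the posterior, and we determine which of these priors are consistent at every such c.d.f.

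*Keywords:* Markov jump process; compensator; Bayesian nonparametric statistics; right censoring; posterior consistency; large deviations.

## 1 Introduction

Since (Ferguson, 1973), much work in Bayesian nonparametric statistics has gone into finding classes of random c.d.f.'s which are preserved by sampling. The best understood is the neutral to the right class of (Doksum, 1974). Its posterior is known explicitly, including for tied and censored data; see (Ferguson, Phadia, 1979), (Hjort, 1990), (Kim, 1999) and (James, 2006). All these results depend on the independence of the increments of the cumulative hazard.

It was shown in (Balan, 2004) that the Markov property alone is also preserved, with a posterior transition system determined by an integral equation. In (Balan, 2007) this equation is solved for Markov jump priors. The jump intensity is assumed bounded, and the transition system must satisfy differentiability, uniform continuity and positivity conditions. (Our references to that article follow its version of May 2004.)

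Three limitations remain. Priors with infinitely many jumps in a bounded interval, such as the Dirichlet and beta processes, are excluded. The posterior has fixed discontinuities, so it no longer satisfies the hypotheses placed on the prior. Finally, the formula is obtained by differentiation with respect to Lebesgue measure, which does not determine it at tied samples, although these have positive probability.

Our first result, Theorem 3.1, removes these limitations. We assume only that the prior is strong Markov and that its drift and jump compensator have densities, depending on time and state, with respect to a deterministic measure. For samples with ties and right censoring, we show that the posterior is in the same class and we give its characteristics. Balan's formula and the neutral to the right formulas on the half-line are special cases.

The formula makes it possible to study large samples. For neutral to the right priors, sufficient conditions for consistency are given in (Kim, Lee, 2001), together with a necessary and sufficient condition for extended beta processes. A large deviation principle for Dirichlet posteriors is proved in (Ganesh, O'Connell, 2000). We know of no corresponding results for state-dependent jump kernels. In that case each new distinct observation brings a state-dependent prior factor, so the prior acts on the same exponential scale as the likelihood.

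Theorem 4.2 shows that the posterior concentrates on the solutions of an explicit variational problem. It assumes a driftless prior whose density of jumps of size $y$ is of order $y^{\alpha-1}$ near zero and satisfies the regularity condition (R) below. It also assumes the sampling condition (T), under which the true c.d.f. is continuous and strictly increasing on $[0,\tau]$. In this setting Theorem 4.3 characterizes consistency at every true c.d.f.:

- For complete data, it holds exactly when the intensity of the small jumps of the c.d.f. is asymptotically free of the state. No restriction on $\alpha>-1$ arises.
- When a positive fraction of the data is censored at $\tau$, it holds exactly when, in addition, $\alpha=0$.

In particular, some priors with bounded jump intensity are consistent for complete data, but every such prior satisfying (R) fails under censoring at $\tau$.

Several of our tools are classical. Inserting jumps at the observations is the Palm calculus used for independent increments in (James, 2006); see (Bogdan et al., 2014) for the related iterated Lévy systems. The posterior is an $h$-transform in the sense of (Doob, 1957), and its compensator is found by the Girsanov argument of Section III.3 of (Jacod, Shiryaev, 2003).

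Section 2 defines the class of priors. Section 3 computes the posterior, and Section 4 studies its large sample behaviour. The main estimate of Section 4 is proved in the appendix.

## 2 Markov-Jump C.D.F.'s

Let $\mathbb D$ be the set of non-decreasing right-continuous functions $\omega:[0,\infty)\to[0,1]$. Let $F$ be the coordinate process, $\Delta F_t=F_t-F_{t-}$, and $(\mathcal F_t)$ the right-continuous filtration generated by $F$. The path equal to $\omega$ on $[0,t)$ and to $\omega'$ on $[t,\infty)$ is denoted by $\omega\oplus_t\omega'$. All kernels are Borel and are countable sums of finite kernels, so that Tonelli's theorem applies. We put $0\cdot\infty=0$.

Let $S\subset[0,\infty)\times[0,1]$ be a Borel set and $(P_{s,z})_{(s,z)\in S}$ a Borel family of probability measures on $\mathbb D$. For $(s,z)\notin S$ we put $P_{s,z}=0$. Consider also:

- a $\sigma$-finite measure $m$ on $(0,\infty)$;
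- a Borel function $b_t(z)\ge0$ which vanishes when $m\{t\}>0$;
- a kernel $\pi_t(z;dw)$ carried by $(z,1]$, with $m\{t\}\pi_t(z;[0,1])\le1$.

We call $(P_{s,z})$ a *Markov jump family with characteristics* $(m,b,\pi)$ if the following conditions hold under each $P_{s,z}$, $(s,z)\in S$.

(J1) Almost surely, $F_t=z$ for $t\le s$ and $(t,F_t)\in S$ for all $t\ge s$.

(J2) For every stopping time $\sigma\ge s$, the law of $F_{\cdot\vee\sigma}$ given $\mathcal F_\sigma$ is $P_{\sigma,F_\sigma}$ on $\{\sigma<\infty\}$.

(J3) Almost surely, $F_t=z+\int_{(s,t]}b_u(F_{u-})\,m(du)+\sum_{s<u\le t}\Delta F_u$ for all $t\geq s$.

(J4) For every predictable function $W(u,w)\ge0$,
$$E_{s,z}\sum_{u>s,\ \Delta F_u>0}W(u,F_u)=E_{s,z}\int_{(s,\infty)}m(du)\int W(u,w)\,\pi_u(F_{u-};dw).$$

If $(0,0)\in S$ and $F_t\to1$ a.s. under $P_{0,0}$, a process with law $P_{0,0}$ is called a *Markov jump random c.d.f.* We write $Q_{st}(z;\cdot)$ and $Q_{s,t-}(z;\cdot)$ for the laws of $F_t$ and $F_{t-}$ under $P_{s,z}$.

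**Example 1:** The priors of (Balan, 2007) are the minimal step processes associated with a bounded intensity $\Pi$. Here $m$ is Lebesgue measure, $b=0$, and $\pi_t(z;\cdot)$ is the restriction of $\Pi_t(z;\cdot)$ to $(z,1]$.

**Example 2:** Let $F$ be neutral to the right. Its cumulative hazard has a deterministic drift $b_t\,m(dt)$ and a Lévy measure $\nu_t(dv)m(dt)$, fixed jumps included. One may take for $m$ the mean measure of the cumulative hazard. For $z<1$ we then have $b_t(z)=(1-z)b_t$, and $\pi_t(z;\cdot)$ is the image of $\nu_t$ under $v\mapsto z+(1-z)v$.

We associate with the characteristics the kernels
$$\begin{aligned}
M^{(0)}_t(z;dw)&=m\{t\}\pi_t(z;dw)+\big(1-m\{t\}\pi_t(z;[0,1])\big)\delta_z(dw),\\
M^{(1)}_t(z;dw)&=(w-z)\pi_t(z;dw)+b_t(z)\delta_z(dw),\\
M^{(d)}_t(z;dw)&=(w-z)^d\pi_t(z;dw),\qquad d\ge2.
\end{aligned}$$
Applying (J4) to functions supported at a single time $t>s$, we see that under $P_{s,z}$
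$$\text{the law of }F_t\text{ given }\mathcal F_{t-}\text{ is }M_t^{(0)}(F_{t-};\cdot).\tag{1}$$

Let $\mu_1(dt)=dF_t$, and let $\mu_d=\sum_t(\Delta F_t)^d\delta_t$ for $d\ge2$. Given $F$, the measure $\mu_d$ describes the common value of $d$ observations which coincide.

**Lemma 2.1** *For $(s,z)\in S$, $d\ge1$ and every Borel function $\Psi\ge0$,*
$$E_{s,z}\int_{(s,\infty)}\Psi(t,F)\mu_d(dt)=\int_{(s,\infty)}m(dt)\,E_{s,z}\int M^{(d)}_t(F_{t-};dw)\int P_{t,w}(d\omega')\,\Psi(t,F\oplus_t\omega').$$

**Proof:** For $w\ge F_{t-}$, put $W(t,w)=\int P_{t,w}(d\omega')\Psi(t,F\oplus_t\omega')$. This function is predictable, since it involves only the path before $t$.

The jumps of $F$ are exhausted by stopping times with disjoint graphs. By (J2) at these times, their contribution to the left-hand side is $E_{s,z}\sum_{t>s}(\Delta F_t)^dW(t,F_t)$. By (J4), this is the part of the right-hand side which involves $\pi$.

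For $d=1$, (J3) gives the additional term $\int m(dt)E_{s,z}[b_t(F_{t-})\Psi(t,F)]$. Only times with $m\{t\}=0$ contribute, and at each of them $F_t=F_{t-}$ a.s. by (1). By (J2), we may therefore replace $\Psi(t,F)$ by $W(t,F_{t-})$. □

## 3 The Posterior Distribution

Let $F$ be a Markov jump random c.d.f. and $X_1,\dots,X_n$ a sample from $F$. We observe
$$T_i=X_i\wedge C_i,\qquad \xi_i=1\{X_i\le C_i\},$$
where the censoring times $C_i\in(0,\infty]$ are independent of $(F,X_1,\dots,X_n)$.

Let $0<t_1<\dots<t_k$ be the distinct observed times, and put $t_0=0$, $t_{k+1}=\infty$. Let $d_t$ and $e_t$ be the numbers of uncensored and censored observations at time $t$, and define
$$K_t(z;dw)=(1-w)^{e_t}M_t^{(d_t)}(z;dw).$$

We construct measures $L_{s,z}$ on $\mathbb D$ by backward recursion. For $s\ge t_k$, let $L_{s,z}=P_{s,z}$. For $t_{j-1}\le s<t_j$ with $j\le k$, let
$$L_{s,z}(\Phi)=E_{s,z}\int K_{t_j}(F_{t_j-};dw)\int L_{t_j,w}(d\omega')\,\Phi(F\oplus_{t_j}\omega').\tag{2}$$
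Thus the path follows the prior between the observed times and moves by $K_{t_j}$ at $t_j$. Put
$$h(s,z)=L_{s,z}(\mathbb D),\qquad \bar h(t,z)=\int K_t(z;dw)h(t,w).$$
These functions can be computed directly from the prior. We have $h=1_S$ for $s\ge t_k$, and
$$h(s,z)=\int Q_{s,t_j-}(z;dz')\,\bar h(t_j,z')\qquad\text{for }t_{j-1}\le s<t_j,\ j\le k.$$

**Theorem 3.1** *Let $F$ be a Markov jump random c.d.f. with characteristics $(m,b,\pi)$. On $S^*=\{0<h<\infty\}$, define $P^*_{s,z}=L_{s,z}/h(s,z)$.*

*(i) For almost every sample, $(0,0)\in S^*$ and the posterior distribution of $F$ is $P^*_{0,0}$.*

*(ii) For every sample, $(P^*_{s,z})_{(s,z)\in S^*}$ is a Markov jump family. At times $t\notin\{t_1,\dots,t_k\}$, its characteristics are*
$$m^*=m,\qquad b^*=b,\qquad \pi_t^*(z;dw)=\frac{h(t,w)}{\bar h(t,z)}\,\pi_t(z;dw).\tag{3}$$
*At the observed times, $m^*\{t_j\}=1$ and $b^*_{t_j}=0$, and $\pi^*_{t_j}(z;\cdot)$ is the restriction to $(z,1]$ of*
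$$\frac{h(t_j,w)}{\bar h(t_j,z)}\,K_{t_j}(z;dw),\tag{4}$$
*which is the posterior law of $F_{t_j}$ given $F_{t_j-}=z$. We set $\pi^*_t(z;\cdot)=0$ when $\bar h(t,z)\in\{0,\infty\}$.*

**Proof:** (i) We condition on the $C_i$. Fix the set $B$ of censored indices and an ordered partition $(B_1,\dots,B_l)$ of the remaining indices. Consider the event that $B$ is the censored set and that the observations in $B_j$ have a common value $u_j$, with $u_1<\dots<u_l$. Given $F$, the law of $(u_1,\dots,u_l)$ on this event is
$$\prod_{i\in B}(1-F_{C_i})\prod_{j=1}^l\mu_{|B_j|}(du_j),$$
restricted to the set where $u_1<\dots<u_l$ and $u_j\le C_i$ for $i\in B_j$.

We integrate with respect to $P_{0,0}$ and apply Lemma 2.1 successively to $u_1,\dots,u_l$. This is possible because the restriction of $\mu_d$ to $(u,\infty)$ depends only on the path from $u$ on. The result is the insertion of the kernel $M^{(|B_j|)}_{u_j}$ at each $u_j$.

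At a time with only censored observations, inserting $M^{(0)}$ changes nothing, by (1) and (J2). Hence the product over $B$ supplies exactly the remaining factors in (2). On the above set, the joint law of the data and $F$ is therefore
$$m(du_1)\cdots m(du_l)\,L_{0,0}(d\omega).$$
It follows that $h(0,0)$ is the marginal density of the data, so it is positive and finite almost surely. Dividing by it proves (i).

(ii) We use backward induction on $j$. Let $(s,z)\in S^*$ with $t_{j-1}\le s<r:=t_j$. Write $P=P_{s,z}$ and $P^*=P^*_{s,z}$. Put $N=\bar h(r,F_{r-})$, or $N=1$ if $r=\infty$. By (2), we have $P^*=NP/h(s,z)$ on $\mathcal F_{r-}$. In particular (J3) holds before $r$.

Let $\sigma\ge s$ be a stopping time and let $A\in\mathcal F_\sigma$ with $A\subset\{\sigma<r\}$. The event $A$, and the value of $\sigma$ on it, depend only on the path before $r$. Hence (2) and the strong Markov property of $P$ give
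$$L_{s,z}\big(1_A\Phi(F_{\cdot\vee\sigma})\big)=E\big[1_AL_{\sigma,F_\sigma}(\Phi)\big].\tag{5}$$

Take $\Phi=1$. The optional section theorem shows that on $[s,r)$ the process $h(u,F_u)$ is indistinguishable from the càdlàg martingale $N_u=E[N|\mathcal F_u]$. A non-negative martingale stays at zero once it or its left limit has reached zero. Thus, $P^*$-a.s., $0<N_u<\infty$ for all $u\in[s,r)$. This proves (J1) before $r$. Normalizing (5) then gives (J2) on $\{\sigma<r\}$.

For each fixed $u\in(s,r)$, (1) gives
$$N_{u-}=E[N_u|\mathcal F_{u-}]=\bar h(u,F_{u-})\quad P\text{-a.s.}$$
Let $W\ge0$ be predictable and vanish outside $(s,r)$. With sums taken over jump times,
$$\begin{aligned}
h(s,z)E^*\sum_uW(u,F_u)&=E\sum_uW(u,F_u)\,h(u,F_u)1\{N_{u-}>0\}\\
&=E\int m(du)1\{N_{u-}>0\}\int W(u,w)h(u,w)\pi_u(F_{u-};dw)\\
&=E\int m(du)\,N_{u-}\int W(u,w)\pi^*_u(F_{u-};dw)\\
&=h(s,z)E^*\int m(du)\int W(u,w)\pi^*_u(F_{u-};dw).
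\end{aligned}$$
The first equality uses (5) at the jump times and absorption at zero. The second uses (J4), and the last two use Tonelli's theorem. This proves (J4) before $r$, and completes the case $r=\infty$.

Suppose $r<\infty$. By (2), the $P^*$-law of $F_r$ given $\mathcal F_{r-}$ is (4). This law charges only points $w$ with $(r,w)\in S^*$, and it gives (J4) at time $r$. Again by (2), given the path on $[0,r]$, the continuation has law $P^*_{r,F_r}$. When the path on $[0,r]$ is held fixed, stopping times $\sigma\ge r$ and predictable functions on $(r,\infty)$ remain such for the continuation. The induction hypothesis therefore gives (J1)–(J4) from $r$ on.

Finally, $m^*\{t\}\pi_t^*(z;[0,1])\le1$ by the definition of $\bar h$. □

**Remark 1:** If $t_j,\dots,t_l$ are the observed times in $(s,u]$, the posterior transition probability is
$$Q^*_{su}(z;dw)=\frac{h(u,w)}{h(s,z)}\big(Q_{s,t_j-}K_{t_j}Q_{t_j,t_{j+1}-}\cdots K_{t_l}Q_{t_lu}\big)(z;dw).$$
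The product is read as $Q_{su}$ if there are no such times. For one uncensored observation in Example 1, this formula and (3) give the transition system and intensity of Theorems 3.2 and 3.4 of (Balan, 2007). Formula (4) establishes the law of the fixed jump, which is derived heuristically there. Note that $d$ tied observations insert a single jump weighted by $(w-z)^d$, rather than $d$ successive jumps.

**Remark 2:** In Example 2, $h(t,z)$ is a function of $t$ times $(1-z)^{\#\{i:T_i>t\}}$. Then (3) and (4) reduce to the formulas of (Hjort, 1990) and (Kim, 1999).

## 4 Large Samples

Fix $\tau<\infty$ and put $Z=-\log(1-F)$. Let $\rho_t(x;dy)$ be the jump kernel of $Z$, that is, the image of $\pi_t(1-e^{-x};\cdot)$ under $w\mapsto-\log(1-w)-x$. We impose the following condition on the prior.

(R) On $(0,\tau]$, $m$ is Lebesgue measure and $b=0$. The set $S$ contains $[0,\tau]\times[0,1)$. For $t\le\tau$,
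$$(1-e^{-y})\rho_t(x;dy)=y^\alpha a(t,x,y)\,dy,$$
where $\alpha>-1$ and $a$ is continuous on $[0,\tau]\times[0,\infty)^2$. For some $c\ge1$, $0\le\kappa<1$ and $\gamma>0$,
$$a(t,x,y)\le ce^{\kappa x-\gamma y},\qquad a(t,x,0)\ge c^{-1}e^{-cx}.$$

We write $\beta=\alpha+1$ and $\ell(t,x)=\log a(t,x,0)$. Note that $|\ell(t,x)|\le c(1+x)$. The jump rate is finite exactly when $\alpha>0$. Beta processes with continuous positive concentration and prior hazard rate satisfy (R) with $\alpha=0$.

The data are now generated as follows.

(T) The $X_i$ are i.i.d. with c.d.f. $G_0$, which is continuous and strictly increasing on $[0,\tau]$, with $G_0(0)=0$. The $C_i$ are i.i.d., independent of the $X_i$, and take values in $(0,\tau]$. Their law has no atom in $(0,\tau)$, and $\mathrm{P}(C_1>t)>0$ for $t<\tau$.

Complete data correspond to $C_i=\tau$ and $G_0(\tau)=1$. Let $H$ be the law of $T_1$, and put
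$$H_1(dt)=\mathrm P(T_1\in dt,\xi_1=1),\qquad p=H_1[0,\tau],\qquad Y(t)=\mathrm P(T_1\ge t).$$
With $\Lambda_0=-\log(1-G_0)$, we have $dH_1=Y\,d\Lambda_0$. The function $Y$ is continuous on $[0,\tau]$ and positive on $[0,\tau)$. Also $\int|\log Y|\,dH\le1$, since $\mathrm P(Y(T_1)\le u)\le u$.

Let $\mathcal G$ be the compact metrizable space of sub-distribution functions on $[0,\tau]$, with the weak topology. Convergence in $\mathcal G$ means convergence at $\tau$ and at the continuity points of the limit. For $G\in\mathcal G$, put $\Lambda=-\log(1-G)$.

If $\int\Lambda\,dH=\infty$, we set $J(G)=-\infty$. Otherwise $\Lambda$ is finite on $[0,\tau)$. We then let $\lambda$ be the density of the absolutely continuous part of $d\Lambda$ with respect to $H_1$, and set
$$J(G)=\int\big[\beta\log\lambda(t)+\ell(t,\Lambda(t))\big]H_1(dt)-\int\Lambda\,dH.\tag{6}$$
Since $\int\Lambda\,dH=\int Y\,d\Lambda$ and $\log\lambda\le Y\lambda-\log Y$, we have $J(G)\in[-\infty,\infty)$.

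Let $L_n$ be the image in $\mathcal G$ of the measure $L_{0,0}$ built from the first $n$ observations. We work with the version $\mathcal P_n=L_n/L_n(\mathcal G)$ of the posterior given by Theorem 3.1. Let $D_n$ be the set of uncensored indices, and put
$$\tilde L_n=\big(n^\beta/\Gamma(\beta)\big)^{|D_n|}L_n,\qquad c_0=\beta p(1-\log\beta).$$
The following estimate is proved in the appendix.

**Lemma 4.1** *Under (R) and (T), almost surely, for every $G\in\mathcal G$,*
$$\inf_U\limsup_n\frac1n\log\tilde L_n(U)\le J(G)+c_0\le\inf_U\liminf_n\frac1n\log\tilde L_n(U),$$
*where $U$ ranges over the open neighbourhoods of $G$.*

**Theorem 4.2** *Under (R) and (T), $J$ attains a finite maximum on $\mathcal G$. Almost surely, $(\mathcal P_n)$ satisfies the large deviation principle with speed $n$ and rate function $\max J-J$. In particular, the posterior mass outside any neighbourhood of the set of maximizers of $J$ decays exponentially.*

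**Proof:** The three quantities in Lemma 4.1 are equal. An infimum over neighbourhoods is an upper semicontinuous function of $G$, so $J$ attains its maximum. The maximum is finite, because $J<\infty$ and $J(G_0)>-\infty$.

The right inequality of the lemma gives the lower bound for $\tilde L_n$ on open sets. The left inequality and a finite covering give the upper bound on closed sets. In particular $n^{-1}\log\tilde L_n(\mathcal G)\to\max J+c_0$, and it remains to normalize. □

We say that the prior is *consistent at* $G_0$ if, almost surely,
$$\mathcal P_n\Big(\sup_{t\le\tau}|F_t-G_0(t)|>\epsilon\Big)\to0\quad\text{for every }\epsilon>0.$$
Since $G_0$ is continuous, its uniform and weak neighbourhoods are equivalent. By Theorem 4.2, consistency implies that $G_0$ maximizes $J$, and it holds if $G_0$ is the only maximizer.

**Theorem 4.3** *Assume (R) and (T), and fix the censoring law.*

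*(a) For complete data, the prior is consistent at every $G_0$ with $G_0(\tau)=1$ if and only if $\ell(t,x)+\alpha x$ does not depend on $x$.*

*(b) Suppose $\mathrm P(C_1=\tau)>0$. The prior is consistent at every $G_0$ with $G_0(\tau)<1$ if and only if $\alpha=0$ and $\ell(t,x)$ does not depend on $x$. If $\alpha\ne0$, it is consistent at no such $G_0$.*

**Proof:** *Sufficiency.* In case (a) we have $H=H_1$, and in case (b) we have $\beta=1$. In both cases (6) becomes
$$J(G)=\text{const}+\beta\int(\log\lambda-Y\lambda)\,dH_1-\beta\int Y\,d\Lambda^{\rm sing},$$
where $\Lambda^{\rm sing}$ is the singular part of $d\Lambda$. A maximizer must have $\lambda=1/Y$ and no singular part on $\{Y>0\}$. Thus $\Lambda=\Lambda_0$ on $[0,\tau)$. Equality also holds at $\tau$, because $\Lambda_0(\tau-)=\infty$ in case (a) and $Y(\tau)>0$ in case (b).

*Necessity.* Suppose that $G_0$ maximizes $J$. Let $\varphi$ be Lipschitz, with $\varphi(0)=0$ and $\inf\varphi'>-1$. Comparing $\Lambda_0$ with $\Lambda_0+\varphi(\Lambda_0)$ in (6), we obtain
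$$\int\big[\beta\log(1+\varphi'(\Lambda_0))-\varphi'(\Lambda_0)+\ell(t,\Lambda_0+\varphi(\Lambda_0))-\ell(t,\Lambda_0)\big]H_1(dt)\le0.\tag{7}$$

In case (b), take $\varphi(x)=v(x-\Lambda_0(s))^+$ with $v>-1$. Divide (7) by $H_1(s,\tau]$ and let $s\uparrow\tau$. Since $\Lambda_0$ is bounded and continuous, the difference of the $\ell$ terms tends to zero uniformly. Hence $\beta\log(1+v)\le v$ for all $v>-1$, which forces $\beta=1$. This proves the last assertion of (b).

Now suppose, in either case, that the prior is consistent at every $G_0$ under consideration. Fix $s\in(0,\tau)$ and a smooth $\varphi$ with compact support in $(0,\infty)$. Choose true c.d.f.'s for which $\Lambda_0$ crosses the support of $\varphi$ within the time interval $(s-1/j,s+1/j)$. We have
$$H_1(dt)=\mathrm P(C_1\ge t)e^{-\Lambda_0(t)}\Lambda_0(dt).$$
Apply (7) to $\epsilon\varphi$, substitute $x=\Lambda_0(t)$, and let $j\to\infty$. With $g=\ell(s,\cdot)$, we get for small $|\epsilon|$
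$$\int_0^\infty\big[\beta\log(1+\epsilon\varphi')-\epsilon\varphi'+g(x+\epsilon\varphi(x))-g(x)\big]e^{-x}dx\le0.$$

The change of variable $x\mapsto x+\epsilon\varphi(x)$ in the term containing $g(x+\epsilon\varphi(x))$ shows that the left-hand side is differentiable in $\epsilon$. It vanishes at $\epsilon=0$, so its derivative there is zero:
$$\alpha\int\varphi'e^{-x}dx-\int g\,(\varphi e^{-x})'dx=0.$$
Integration by parts turns this into $\int(g+\alpha x)(\varphi e^{-x})'dx=0$. Since $\varphi$ is arbitrary, $g(x)+\alpha x$ is constant. Continuity extends the conclusion to $s\in[0,\tau]$. □

**Remark:** The condition in (a) says that the density of $\pi_t(z;\cdot)$ at $z+y$ is asymptotic to $q(t)y^{\alpha-1}$ as $y\to0$, with $q$ independent of $z$. For a neutral to the right prior, $\ell$ does not depend on $x$, so both conditions reduce to $\alpha=0$. This agrees with the result of (Kim, Lee, 2001) for extended beta processes.

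**Example 3:** Let $\pi_t(z;dw)=1\{w>z\}\,dw$. From the state $z$, the process jumps at rate $1-z$ to a uniform point of $(z,1)$. Here
$$a(t,x,y)=e^{-x-y}(1-e^{-y})/y,\qquad \alpha=1,\qquad \ell(t,x)=-x.$$
By Theorem 4.3(a), this prior with bounded intensity is consistent for complete data. No neutral to the right prior satisfying (R) with a finite jump rate has that property.

If instead $C_i=\tau$ and $p=G_0(\tau)<1$, then
$$J(G)=2\int_0^\tau\log\frac{dG^{\rm ac}}{dG_0}\,dG_0+(1-p)\log(1-G(\tau)),$$
where $G^{\rm ac}$ is the part of $G$ absolutely continuous with respect to $G_0$. By Jensen's inequality, a maximizer is a multiple of $G_0$. Optimizing the multiple shows that the posterior converges on $[0,\tau]$ to $2G_0/(1+p)$.

**Example 4:** Let $Z$ be a gamma process run at speed $e^{-Z}$, so that $\rho_t(x;dy)=e^{-x}y^{-1}e^{-y}dy$. Then $\alpha=0$ and $\ell(t,x)=-x$. For complete data, $J(G)=\int\log\lambda\,dH-2\int Y\,d\Lambda$, and the posterior converges to $1-\sqrt{1-G_0}$. Without the change of speed, the prior is consistent.

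## A Appendix

**Proof of Lemma 4.1:** We fix a sample sequence with two properties, both of which hold almost surely. First, the empirical sub-distribution functions of the censored and of the uncensored times converge uniformly. Second, no uncensored time equals $\tau$ or another observed time.

For $i\in D_n$, put $Z^i=Z_{T_i-}$ and $y_i=\Delta Z_{T_i}$. For censored $i$, put $Z^i=Z_{T_i}$ and $y_i=0$. In terms of $Z$, the kernel inserted at an uncensored time is $e^{-x}y^\alpha a(T_i,x,y)dy$. Each censored observation contributes the factor $e^{-Z^i}$.

Choose numbers $r_i>0$, $i\in D_n$. Under $P^r$, let $Z$ follow the prior between the uncensored times, and let its jumps $y_i$ at these times be independent gamma variables with shape $\beta$ and rate $r_i$. A path which reaches $\infty$ stays there. By (2),
$$\tilde L_n(U)=\prod_{i\in D_n}(r_i/n)^{-\beta}\;E^r\big[1_U(F)e^{\Xi}\big],\tag{8}$$
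where
$$\Xi=\sum_{i\in D_n}\big[r_iy_i+\log a(T_i,Z^i,y_i)\big]-\sum_{i\le n}Z^i,$$
and $\Xi=-\infty$ if some $Z^i$ is infinite.

*Upper bound.* Fix $G$ and $0<\eta<\min(\gamma,1-\kappa)$. Let $\theta\ge0$ be continuous with compact support in $[0,\tau)$, and take $\theta=0$ if $\int\Lambda\,dH=\infty$. Put
$$r_i=n\theta(T_i)+\eta Y_n(T_i),\qquad Y_n(t)=\#\{l\le n:T_l\ge t\}.$$
Since $\sum_lZ^l\ge\sum_{i\in D_n}(Y_n(T_i)-1)y_i$, we have $\Xi\le n\phi_n(F)$, where
$$\phi_n(F)=\int\theta\,dZ-\frac1n\sum_{i\le n}f(T_i,\xi_i,Z^i,y_i),$$
$$f(t,\xi,x,y)=(1-\eta)x-\xi\big[\log a(t,x,y)+\eta y\big].$$
We put $f=\infty$ at $x=\infty$. By (R), $f\ge(1-\eta-\kappa)x-\log c$.

We claim that whenever $G_n\to G$ in $\mathcal G$,
$$\limsup_n\phi_n(G_n)\le\phi:=\int\theta\,d\Lambda-(1-\eta)\int\Lambda\,dH+\int\ell(t,\Lambda(t))H_1(dt),\tag{9}$$
with $\phi=-\infty$ if $\int\Lambda\,dH=\infty$.

The first term of $\phi_n(G_n)$ converges, because either $\theta=0$ or $\Lambda$ is finite on $[0,\tau)$. For the second term, use Skorokhod's theorem to represent the empirical laws of $(T_i,\xi_i)$ by random pairs converging almost surely to $(T,\xi)$. Since the empirical mass of $(\tau,0)$ converges, this point may be treated as isolated.

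Almost surely, either $(T,\xi)=(\tau,0)$ or $T$ is a continuity point of $G$ in $(0,\tau)$. In both cases the argument $x$ of $f$ tends to $\Lambda(T)$. If $\Lambda(T)<\infty$, the argument $y$ tends to zero, and $f$ tends to $(1-\eta)\Lambda(T)-\xi\ell(T,\Lambda(T))$. If $\Lambda(T)=\infty$, then $f\to\infty$. Fatou's lemma proves (9).

By a diagonal argument, (9) implies $\inf_U\limsup_n\sup_U\phi_n\le\phi$. For the product in (8), we have
$$\frac1n\sum_{i\in D_n}\log(r_i/n)\longrightarrow\int\log(\theta+\eta Y)\,dH_1.$$
Indeed, this holds when the logarithm is truncated below at $-R$. The $Y_n(T_i)$, $i\in D_n$, are distinct integers between $1$ and $n$. Hence the truncation error is at most $\int_0^1(-\log(\eta u)-R)^+du\le e^{-R}/\eta$.

The first member in Lemma 4.1 is therefore at most
$$\phi-\beta\int\log(\theta+\eta Y)\,dH_1.\tag{10}$$
This settles the case $\int\Lambda\,dH=\infty$.

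In the other case, (10) remains an upper bound for every bounded Borel $\theta\geq0$ vanishing near $\tau$. To see this, approximate $\theta$ boundedly and $(d\Lambda+H_1)$-a.e. by continuous functions with a common compact support in $[0,\tau)$. The integrability of $\log Y$ allows dominated convergence.

Now take $\theta=\min(\beta/\lambda,R)$ on $[0,\tau-1/R]$, except on an $H_1$-null set carrying $\Lambda^{\rm sing}$, and $\theta=0$ elsewhere. Then $\int\theta\,d\Lambda\le\beta p$. By monotone convergence as $R\to\infty$,
$$\int\log(\theta+\eta Y)\,dH_1\uparrow\int\log(\beta/\lambda+\eta Y)\,dH_1\ge\int\log(\beta/\lambda)\,dH_1.$$
So (10) yields the bound $J(G)+c_0+\eta\int\Lambda\,dH$. It remains to let $\eta\to0$.

*Lower bound.* We may assume that $J(G)>-\infty$, so that $\log\lambda\in L^1(H_1)$. We first reduce to the case where $d\Lambda=\lambda\,dH_1$ with $\lambda$ a positive step function. It suffices to approximate $G$ in $\mathcal G$ by such functions without lowering $J$ in the limit.

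Replace $\Lambda$ by $\Lambda\wedge R+H_1[0,\cdot]/R$. As $R\to\infty$, the corresponding functions converge pointwise to $G$. The new density is at least $\lambda$ on $\{\Lambda<R\}$ and at least $1/R$ everywhere. Moreover $H_1(\Lambda\ge R)\log R\to0$, by Markov's inequality. Thus the lower limit of the logarithmic term in (6) is at least its value at $G$. The other terms converge by dominated convergence.

We may now suppose that $\Lambda$ is bounded and that $\lambda$ is bounded away from zero. Partition $[0,\tau]$ into finitely many intervals. On each interval $I$, replace $d\Lambda$ by the measure with constant density $\Lambda(I)/H_1(I)$ with respect to $H_1$. By Jensen's inequality, the logarithmic term does not decrease. As the mesh tends to zero, the new functions converge to $\Lambda$ at $\tau$ and at its continuity points. The other terms of (6) converge by bounded convergence. This completes the reduction.

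Let $\lambda$ be a positive step function, and take $r_i=n\beta/\lambda(T_i)$. Under $P^r$, the variable $y_i$ has mean $\lambda(T_i)/n$ and variance $O(n^{-2})$. Fix $0<\epsilon<1$. By Kolmogorov's inequality and the law of large numbers, the event
$$A_n=\Big\{\sup_{t\le\tau}\Big|\sum_{T_i\le t}y_i-\Lambda(t)\Big|\le\epsilon,\quad\Big|\frac1n\sum_{i\in D_n}r_iy_i-\beta p\Big|\le\epsilon\Big\}$$
has probability tending to one. On $A_n$, every $y_i$ is at most $2\epsilon$, since $\Lambda$ is continuous.

It remains to control the other jumps. Condition on a value of $(y_i)$ in $A_n$, and put
$$V_t=Z_t-\sum_{T_i\le t}y_i,\qquad \sigma=\inf\{t:V_t>\epsilon\}\wedge\tau.$$
Up to $\sigma$, the process $V$ is of pure jump type, with compensator $\rho_t(Z_{t-};dy)dt$, and $Z_{t-}\le\Lambda(\tau)+2$. Hence, for $t\le\sigma$ and $u>0$,
$$\int(1-e^{-uy})\rho_t(Z_{t-};dy)\le\psi(u):=ce^{\kappa(\Lambda(\tau)+2)}\int_0^\infty\frac{1-e^{-uy}}{1-e^{-y}}\,y^\alpha e^{-\gamma y}dy.$$
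Since $\alpha>-1$, dominated convergence gives $\psi(u)=o(u)$ as $u\to\infty$. The process
$$\exp\Big(-uV_{t\wedge\sigma}+\int_0^{t\wedge\sigma}\!\!\int(1-e^{-uy})\rho_s(Z_{s-};dy)\,ds\Big)$$
is a bounded local martingale, so it has mean one. Consequently
$$e^{-\tau\psi(u)}\le E^r\big[e^{-uV_\sigma}\,\big|\,(y_i)\big]\le P^r\big(V_\tau\le\epsilon\,\big|\,(y_i)\big)+e^{-u\epsilon}.$$
Choose $u$, independently of $n$, so large that $e^{-\tau\psi(u)}\ge2e^{-u\epsilon}$. It follows that $P^r(A_n\cap\{V_\tau\le\epsilon\})$ is bounded away from zero for large $n$.

On this event, $\sup_{t\le\tau}|Z_t-\Lambda(t)|\le2\epsilon$, so $F\in U$ if $\epsilon$ is small. The function $\log a$ is uniformly continuous near the compact set $\{(t,\Lambda(t),0):t\le\tau\}$. Therefore, uniformly on the event,
$$\frac{\Xi}{n}\ge\beta p+\int\ell(t,\Lambda(t))H_1(dt)-\int\Lambda\,dH-\zeta(\epsilon)-o(1),$$
where $\zeta(\epsilon)\to0$ as $\epsilon\to0$. Finally, $n^{-1}$ times the logarithm of the product in (8) tends to $\beta\int\log\lambda\,dH_1-\beta p\log\beta$. Adding these estimates and letting $\epsilon\to0$, we obtain
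$$\liminf_n\frac1n\log\tilde L_n(U)\ge J(G)+c_0.\qquad\square$$
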